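# Rates of convergence of maximum likelihood under Hellinger conditions in dimension two or more

Claude

*Autonomous unpublished manuscript*

**Summary.** Birgé and Massart (1993) state that the maximum likelihood estimator of a bounded $k$-dimensional parameter converges at rate $n^{-1/2}$ when the likelihood ratios are bounded and Hellinger distance is equivalent to the distance between parameters. We show that this fails for every $k\ge2$. The convergence can be arbitrarily slow, even in a location family with a real analytic density. We then determine what can be guaranteed when the parameter ranges over a torus and the log-density also has a modulus of continuity $\omega$ in the parameter, uniformly in the observation. Provided that the constant in these assumptions is large enough, the worst quadratic risk for $n$ i.i.d. observations has exact order
$$\frac1n\Big[1+\sum_{j<n}\omega^q(r_j/\sqrt n)\Big].$$
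Here $r_0=1/2$, and $r_{j+1}$ equals $2^{-1/r_j}$ if $k=2$ and $r_j^2$ if $k\ge3$. The exponent is $q=1$ for general models and $q=2$ for location models. In a location model the estimator can be efficient while the likelihood ratio statistic grows at least like a power of $n$.

*Mathematics Subject Classification:* 62F12, 62F10, 60E15

## 1 Introduction

Consider i.i.d. observations with density $s_\theta$, where $\theta$ belongs to a bounded subset of $\mathbb R^k$, and make two assumptions.

1) The likelihood ratios $s_\theta/s_{\theta'}$ are uniformly bounded.

2) The Hellinger distance $h(s_\theta,s_{\theta'})$ lies between two positive multiples of $|\theta-\theta'|$.

By Le Cam (1973) and Birgé (1983), the second assumption ensures that some estimator converges at rate $n^{-1/2}$. In the remark which closes Sect. 3A of their paper, Birgé and Massart (1993) conclude from the two assumptions that the maximum likelihood estimator (M.L.E.) does so. Their argument needs bracketing numbers, whereas 2) only bounds covering numbers. The distinction is harmless for continuous families on an interval. We show that the conclusion is false from dimension two on, and we compute the bound which replaces it. Their main theorems are not affected.

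The known positive results add something to 2). Le Cam (1970) exploits the special nature of dimension one. In dimension $k$, Ibragimov and Has'minskii (1981, Sects. I.5 and III.3) require moments of order larger than $k$ for the increments of the likelihood or for the score. Van der Vaart (1998, Theorem 5.39) requires a square integrable Lipschitz constant. Van de Geer (1993), Wong and Shen (1995) and Kaji (2026) relax 1) but keep bracketing. Birgé and Massart (1998) combine $\mathbb L^2$ and uniform approximations.

On the negative side, many failures of the M.L.E. are caused by unbounded likelihood ratios or by bad versions of the densities: see Bahadur (1958), Le Cam (1990) and Baraud and Birgé (2018, Proposition 1). The suboptimal rates of Birgé and Massart (1993, Sect. 4), and those found since for least squares by Kur et al. (2024) and Wang (2026), concern infinite-dimensional classes.

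Theorem 2 below needs none of these features. For $k\ge2$ and any $\varepsilon_n\to0$, it gives a single positive analytic density whose translates by a bounded set satisfy 1) and 2), and for which the error of the M.L.E. almost surely exceeds $\varepsilon_n$ for all large $n$. The score has a finite moment of order $k$, so the moment condition of Ibragimov and Has'minskii cannot be weakened to order $k$, even for location. If we give up 1), the ratio of the density to the standard normal one can be taken uniformly close to 1.

Our main result, Theorem 1, measures the phenomenon. Let the parameter range over a torus, assume 2), and let $\log s_\theta(x)$ have modulus of continuity $\omega$ in $\theta$, uniformly in $x$. For $k\ge2$ and a large enough constant in the assumptions, we find the order of the worst risk for every $\omega$ and every $n$.

For example, let $k\ge3$ and $\omega(r)\asymp(\log\log1/r)^{-\alpha}$. The rate $n^{-1/2}$ is then guaranteed in all models if and only if $\alpha>1$, and in all location models if and only if $\alpha>1/2$. For $k=2$ the same holds with $\log\log$ replaced by $\log^*$, the number of successive logarithms needed to bring a number below 1. The brackets supplied by such moduli would only give a logarithmic rate.

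The lower bounds borrow from Birgé and Massart (1993) the idea of putting narrow bumps on the observations. In their model the bumps move independently. Here only $k$ parameters are available, and we use the classical fact that points have zero capacity when $k\ge2$. A fine lattice of bumps can therefore carry almost no Fisher information. A small translation puts one observation on a bump, a much finer lattice catches a second one without releasing the first, and so on. Each scale catches one observation, and our upper bound shows that a scale cannot make use of more than a bounded number of them.

In a location model this gain is available near every value of the parameter. Only its fluctuations matter, which explains the square. The idea that the error is driven by the variation of such a gain over the model appears, for least squares on convex sets, in Prasadan and Neykov (2024) and Wang (2026).

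Section 2 contains the framework and the main theorem, and Sect. 3 two applications. The lower bounds and examples are in Sect. 4. The upper bounds are proved in the appendices.

## 2 The framework and the main theorem

We write $|\cdot|$ for the sup-norm on $\mathbb R^k$ and for the induced distance to 0 on $\mathbb T=\mathbb R^k/\mathbb Z^k$. The Euclidean norm is $\|\cdot\|$ and the $\mathbb L^p$-norm is $\|\cdot\|_p$. We put $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2$ and denote Kullback–Leibler information by $K(s,t)$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $k$ and on the constant $D$ below.

**Definition 1.** A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$ and $\omega=1$ on $[1,+\infty[$.

Concavity gives
$$\omega(\delta)\min(1,r/\delta)\le\omega(r).\tag{2.1}$$

A *model* is a family $\{s_\theta,\theta\in\mathbb T\}$ of positive densities on some measure space. It is a *location model* if this space is $\mathbb T$ with Lebesgue measure and $s_\theta=f(\cdot-\theta)$. We assume that, for all $\theta,\theta'$ and $x$,

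(A1) $\quad D^{-1}|\theta-\theta'|\le h(s_\theta,s_{\theta'})\le D|\theta-\theta'|$,

(A2) $\quad|\log s_\theta(x)-\log s_{\theta'}(x)|\le D\,\omega(|\theta-\theta'|)$.

The observations $X_1,\dots,X_n$ are i.i.d. with density $s_\theta$. An M.L.E. $\hat\theta$ is any measurable maximizer of the continuous function $L(\theta)=\sum_i\log s_\theta(X_i)$.

By (A2) the likelihood ratios are at most $e^D$. Hence (A1) gives, for all $\theta,\theta',\theta''$,
$$\mathbb E_{\theta''}\big[\log^2(s_\theta/s_{\theta'})(X_1)\big]\le C|\theta-\theta'|^2.\tag{2.2}$$
We shall also use the following consequence of $y+e^{-y}-1\le\frac12y^2\max(1,e^{-y})$:
$$K(s,t)\le\tfrac12\int\log^2(s/t)\,\max(s,t).\tag{2.3}$$

**Definition 2.** Let $R_1(n)$ be the supremum of $\mathbb E_\theta|\hat\theta-\theta|^2$ over all models satisfying (A1) and (A2), all $\theta$ and all M.L.E. Let $R_2(n)$ be the same supremum restricted to location models.

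Put $r_0=1/2$ and
$$r_{j+1}=2^{-1/r_j}\ \text{ if }k=2,\qquad r_{j+1}=r_j^2\ \text{ if }k\ge3;\qquad S_q(n)=\sum_{j=0}^{n-1}\omega^q(r_j/\sqrt n).$$
In both cases $r_j$ is a power of 2 and $r_{j+1}\le r_j^2$.

**Theorem 1.** *Let $k\ge2$. There is $D_0=D_0(k)$ such that, for $D\ge D_0$, every modulus $\omega$, every $n\ge1$ and $q=1,2$,*
$$c\,\frac{1+S_q(n)}n\le R_q(n)\le C\,\frac{1+S_q(n)}n.$$
*The upper bound holds for every $D$. The lower bound holds however the maximizer is chosen.*

*Comments.* The constants do not depend on $\omega$. The model which gives the lower bound depends on $n$. Examples which do not are given in Sects. 4C and 4D.

For $k=1$ the modulus plays no role. On an interval $I$, dyadic chaining and (A1) bound the $\mathbb L^2$-norm of the oscillation of $\sqrt{s_\theta}$ by $C|I|\sum_m2^{m/2}2^{-m}$. This provides the brackets needed by Birgé and Massart. In dimension $k$ the series becomes $\sum_m2^{mk/2}2^{-m}$, which diverges for $k\ge2$.

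The upper bounds come from a study of the gain obtained by maximizing over a small cube. For $0<\sigma\le n^{-1/2}$ and $t\in\mathbb T$, set
$$Z_t=\max_{v\in[0,1]^k}L(t+\sigma v)-L(t),\qquad V=n\sigma^2+\omega^2(\sigma)+\sum_{j<n}\omega^2(\sigma r_j).$$

**Proposition 1.** *Let $k\ge2$ and assume* (A1) *and* (A2).

(i) *Under every value of the parameter, $\operatorname{Var}Z_t\le CV$ and $\|(Z_t-\mathbb EZ_t)_+\|_{8k}\le C\sqrt V$.*

(ii) *In any model, $\mathbb E_0Z_t\le C(1+S_1(n)+\sqrt n|t|)$.*

(iii) *In a location model, $|\mathbb E_0Z_t-\mathbb E_0Z_0|\le C(1+\sqrt n|t|)\sqrt V$.*

Proposition 1 and the upper bounds of Theorem 1 are proved in Appendix 2.

## 3 Illustrations

### A) Slowly varying moduli

Suppose that $\omega(r_j)\asymp j^{-\alpha}$ as $j\to\infty$, with $\alpha>0$. This means that, near 0, $\omega(r)\asymp(\log^*1/r)^{-\alpha}$ if $k=2$ and $\omega(r)\asymp(\log\log1/r)^{-\alpha}$ if $k\ge3$. We always have $r_j/\sqrt n\le r_j$, and $r_j/\sqrt n\ge r_{j+1}$ for $j\ge\log_2n$. For $D\ge D_0$, Theorem 1 therefore gives the following orders.

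| | $\alpha<\frac12$ | $\alpha=\frac12$ | $\frac12<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|---|
| All models, $R_1(n)$ | $n^{-\alpha}$ | $n^{-1/2}$ | $n^{-\alpha}$ | $n^{-1}\log n$ | $n^{-1}$ |
| Location models, $R_2(n)$ | $n^{-2\alpha}$ | $n^{-1}\log n$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

### B) Efficiency in location models

In a location model, (A1) implies that $\sqrt f$ has a square integrable weak gradient. The model is thus differentiable in quadratic mean, and its Fisher information $I$ is invertible by the lower bound in (A1).

**Corollary 1.** *Let $k\ge2$. In a location model satisfying* (A1) *and* (A2) *with $\sum_j\omega^2(r_j)<\infty$, the law of $\sqrt n(\hat\theta-\theta)$ converges to $N(0,I^{-1})$.*

*Proof.* Take $\theta=0$. By local asymptotic normality (van der Vaart 1998, Theorem 7.2), there are vectors $Y_n$, converging in law to $N(0,I^{-1})$, such that for each fixed $z$
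$$L(z/\sqrt n)-L(0)=Q_n(0)-Q_n(z)+o_P(1),\qquad Q_n(z)=\tfrac12(z-Y_n)^{T}I(z-Y_n).$$

Fix $M\ge1\ge\varepsilon>0$ and a finite set $F\subset[-M,M]^k$. Let $G=\varepsilon\mathbb Z^k\cap[-M-1,M+1]^k$ and $\sigma=\varepsilon/\sqrt n$. By dominated convergence, $V\le2\varepsilon^2$ for large $n$. Proposition 1 (i) and (iii) then show that
$$W=\Big(\max_{z\in G}Z_{z/\sqrt n}-\min_{z\in F}Z_{z/\sqrt n}\Big)_+$$
satisfies $\mathbb EW\le C\varepsilon[(M/\varepsilon)^{1/8}+M+\operatorname{Card}F]$.

If $\sqrt n|\hat\theta|\le M$, choose $\hat z\in G$ with $\sqrt n\hat\theta\in\hat z+[0,\varepsilon]^k$. Since $\hat\theta$ is a global maximizer, $L(\hat z/\sqrt n)\ge L(z/\sqrt n)-W$ for all $z\in F$. Hence
$$Q_n(\hat z)\le\min_FQ_n+W+o_P(1).$$
By Theorem 1, $\sqrt n\hat\theta$ is bounded in probability. Let $n\to\infty$, then $\varepsilon\to0$, then let $F$ become dense in $[-M,M]^k$, and finally let $M\to\infty$. This gives $\sqrt n\hat\theta-Y_n\to0$ in probability. □

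## 4 Suboptimality of maximum likelihood

In this section $c$ and $C$ depend only on $k$.

### A) Construction of the perturbations

The following lemma allows one translation to act on many observations.

**Lemma 1.** *Let $0<\delta_{j+1}\le\delta_j/2$ for all $j$. Let $\theta,x_1,\dots,x_N$ be points of $\mathbb T$ or $\mathbb R^k$, let $j(1),\dots,j(N)>J$ be distinct integers, and let $\Lambda_1,\dots,\Lambda_N$ be finite sets. Assume that every point within $\delta_{J+1}$ of $x_i-\theta$ is within $\delta_{j(i)}/2$ of $\Lambda_i$. Then there is $\theta'$ with $|\theta'-\theta|\le\delta_{J+1}$ such that each $x_i-\theta'$ is within $\delta_{j(i)+1}$ of $\Lambda_i$.*

*Proof.* Treat the points in increasing order of $j(i)$. At the turn of $x_i$, move the parameter by at most $\delta_{j(i)}/2$ so that $x_i$ minus the parameter lies in $\Lambda_i$. This is possible because the total displacement never exceeds $\sum_{j>J}\delta_j/2\le\delta_{J+1}$. The later moves add up to at most $\delta_{j(i)+1}$. □

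Given a power of two $\rho\le1$, put
$$\delta_j=\rho r_{3j},\qquad\delta_j'=\rho r_{3j+2},\qquad a_j=\omega(\delta_{j+1}),$$
$$\beta_j(x)=\min\Big\{1,\frac{\log_+(\delta_j'/|x|)}{\log(\delta_j'/\delta_{j+1})}\Big\},\qquad w_j=\sum_{z\in\delta_j\mathbb Z^k}\beta_j(\cdot-z).$$
The bumps in $w_j$ have disjoint supports. Thus $w_j$ is a $\delta_j$-periodic function on $\mathbb T$ with values in $[0,1]$. It equals 1 within $\delta_{j+1}$ of $\delta_j\mathbb Z^k$, and its Lipschitz constant is at most $1/\delta_{j+1}$. We call $j$ its *level*.

**Lemma 2.** *We have $a_j|w_j(x)-w_j(y)|\le\omega(|x-y|)$ and*
$$\int_{\mathbb T}\mathbb 1_{\{w_j>0\}}\le C2^{-j},\qquad\int_{\mathbb T}\|\nabla w_j\|^2\le C\rho^{-2}2^{-j}.$$

*Proof.* The first bound follows from (2.1). Write $r=r_{3j}\le2^{-j}$, so that $\delta_j'\le\rho r^4$. The support has measure $(2\delta_j'/\delta_j)^k\le Cr$.

For $k\ge3$ one bump satisfies $\int\|\nabla\beta_j\|^2\le C(\delta_j')^{k-2}$. The $\delta_j^{-k}$ bumps therefore contribute at most $C\rho^{-2}r^{3k-8}\le C\rho^{-2}r$.

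For $k=2$ one bump contributes at most $C/\log(\delta_j'/\delta_{j+1})\le Cr_{3j+2}\le Cr^4$. The total is then at most $C\rho^{-2}r^2$. □

### B) Proof of the lower bounds in Theorem 1

Fix $q$ and write $S=S_q(n)\le n$. Let $\varphi(x)=\sum_{l=1}^k\cos2\pi x_l$. The location model with density proportional to $e^\varphi$ satisfies (A1) and (A2) for large $D$, and Le Cam's two-point argument bounds its maximal risk from below by $c/n$. We may therefore assume that $S$ exceeds any given constant depending on $k$.

We use two small constants $\eta$ and $\kappa$. They are chosen in this order, then the lower bound on $S$ is fixed, and $D_0$ last. All four depend only on $k$.

*Step 1: the model.* Put $C_0=e^{2k+2}$, $\lambda=10C_0$ and $B=\lceil S/10\rceil$. Choose powers of two $\rho$ and $\tau$ with
$$n^{-1/2}\le\rho<2n^{-1/2},\qquad\kappa^2S/4<n\tau^2\le\kappa^2S.$$
For large $S$ we have $32\rho\le\tau<1$.

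Divide $\mathbb T$ into $M=\tau^{-k}$ cubes $\Delta_1,\dots,\Delta_M$ of side $\tau$, with centres $z_m$. Write $a(y)=a_{\lceil y\rceil}$ and define, for $x\in\Delta_m$,
$$\bar b(x)=a(B+\lambda nm/M),\qquad b(x)=\bar b(x)\,\big(1-32|x-z_m|/\tau\big)_+.$$
We claim that
$$\frac S{10\lambda n}\le\int\bar b^{\,q}\le\frac Sn,\qquad\text{and hence}\quad\int\bar b^{\,2}\le\frac Sn.\tag{4.1}$$
Indeed, monotonicity gives $(S-6)/3\le\sum_{j=1}^na_j^q\le S$. The upper bound follows from $\int\bar b^{\,q}\le\int_0^1a^q(ny)\,dy$. For the lower bound let $B'=B+\lambda n/M$, which is at most $1+S/5$ if $\lambda\kappa^2\le1/10$. Since $a\le1$, we get for $S\ge90$
$$\int\bar b^{\,q}\ge\int_0^1a^q(B'+\lambda ny)\,dy\ge\frac1{\lambda n}\Big(\sum_{j=1}^na_j^q-B'\Big)\ge\frac S{10\lambda n}.$$

The perturbation is
$$u=\max_{B<j\le B+n}\min(b,a_j)\,w_j,$$
so that $0\le u\le b$. Let $e_1$ be the first basis vector, and put $\theta_1=\tau e_1/8$, $\Theta_0=\{|\theta|\le\tau/32\}$ and $\Theta_1=\theta_1+\Theta_0$. We set
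$$s_\theta(x)=\Gamma(\theta)^{-1}\exp\big[\ell(x-\theta)+\chi(\theta)u(x-\theta)\big],$$
where $\Gamma(\theta)$ is the normalizing constant and

- if $q=1$, then $\ell=\varphi$ and $\chi(\theta)=\min\{1,(32|\theta|/\tau-1)_+\}$, which equals 0 on $\Theta_0$ and 1 on $\Theta_1$;
- if $q=2$, then $\ell=\varphi+\eta\,b(\cdot-\theta_1)$ and $\chi\equiv1$, so that we have a location model.

*Step 2: the assumptions.* Each $\Delta_m$ is a union of periods of $w_j$. Almost everywhere, $\|\nabla b\|\le C\bar b/\tau$ and
$$\|\nabla u\|^2\le2\|\nabla b\|^2+2\bar b^{\,2}\sum_{j>B}\|\nabla w_j\|^2.$$
Lemma 2 and (4.1) therefore give
$$\int u^q+\int u^2\le C2^{-B}\frac Sn,\qquad\int\|\nabla u\|^2+\int\|\nabla\ell\|^2\le C\kappa^{-2}.\tag{4.2}$$
In particular $\|u\|_2/\tau$ is as small as we like when $S$ is large.

We have $b\le\omega(\tau)$, and $b$ has Lipschitz constant at most $32\omega(\tau)/\tau$. By (2.1) and Lemma 2, the exponent in $s_\theta$ has modulus of continuity at most $C\omega$ in $\theta$. The same then holds for $\log\Gamma$, which proves (A2).

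The exponent is bounded by $k+2$. By (4.2) it is Lipschitz, with constant $C/\kappa$, as a map from $\mathbb T$ to $\mathbb L^2$. This proves the upper bound in (A1).

For the lower bound, write
$$\int e^{2\pi ix_l}s_\theta(x)\,dx=e^{2\pi i\theta_l}\zeta_l(\chi(\theta)),$$
where $\zeta_l(y)$ is the same Fourier coefficient for the density proportional to $e^{\ell+yu}$. The corresponding coefficient of $e^\varphi$ is positive, so $|\zeta_l|\ge c$ when $\eta$ and $\|u\|_2$ are small. Also $|\zeta_l'|\le C\|u\|_2$. Choosing the coordinate $l$ which realizes $|\theta-\theta'|$, we get
$$2\sqrt2\,h(s_\theta,s_{\theta'})\ge\|s_\theta-s_{\theta'}\|_1\ge\big(c-C\|u\|_2/\tau\big)|\theta-\theta'|.$$
Thus (A1) holds.

*Step 3: an upper envelope of the likelihood.* Let $f_0\le C_0$ be the density proportional to $e^\ell$. By (4.2), $nh^2(s_0,f_0)\le C2^{-B}S$. For large $S$ the laws of the two $n$-samples are thus within $1/10$ in total variation. From now on we sample from $f_0$. Define
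$$L^*(\theta)=\sum_i\big[\ell(X_i-\theta)+\chi(\theta)b(X_i-\theta)\big],\qquad F(\theta)=\mathbb EL^*(\theta)/n.$$
Then
$$F(\theta)=\int\ell f_0-K\big(f_0,f_0(\cdot-\theta)\big)+\chi(\theta)\int b(x-\theta)f_0(x)\,dx.$$
We claim that
$$\inf_{\Theta_1}F-\sup_{\Theta_0}F\ge cS/n.\tag{4.3}$$

Let $q=1$. The last term of $F$ vanishes on $\Theta_0$ and is at least $c\int\bar b$ on $\Theta_1$. On both sets $0\le K\le C\tau^2$, by (2.3). So (4.3) follows from (4.1) for small $\kappa$.

Let $q=2$. Now $0\le K\le C(\tau^2+\eta^2\|\bar b\|_2^2)$ on both sets. Decompose
$$f_0=c_0e^\varphi+c_0e^\varphi\big(e^{\eta b(\cdot-\theta_1)}-1\big),\qquad c\le c_0\le C.$$
The integral of $b(\cdot-\theta)$ against the first term varies by at most $C\tau\|\bar b\|_2$ over $|\theta|\le\tau/4$, because $e^\varphi$ is Lipschitz. Its integral against the second term vanishes on $\Theta_0$, where the supports are disjoint. On $\Theta_1$ the two tents overlap in every cube, and this integral is at least $c\eta\|\bar b\|_2^2$. Since $\tau\le C\kappa\|\bar b\|_2$ by (4.1), the left side of (4.3) is at least
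$$(c\eta-C\eta^2-C\kappa)\|\bar b\|_2^2.$$
Taking $\eta$ small and then $\kappa$ small proves (4.3).

We next use a standard maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35). If $\theta\mapsto m_\theta(x)$ is $H(x)$-Lipschitz on $\{|\theta|\le\tau/4\}$ and $m_0=0$, then
$$\mathbb E\sup_\theta\Big|\sum_i\big(m_\theta(X_i)-\mathbb Em_\theta(X_i)\big)\Big|\le C\tau\big(n\mathbb EH^2(X_1)\big)^{1/2}.$$
For $|\theta|\le\tau/4$ all the translated tents stay in their own cubes. The summands of $L^*(\theta)-L^*(0)$ therefore admit $H=C(1+\bar b/\tau)$, and the bound is at most $C\sqrt S$. By (4.3) and Markov's inequality, for large $S$,
$$\mathbb P\Big[\inf_{\Theta_1}L^*\ge\sup_{\Theta_0}L^*+cS\Big]\ge9/10.\tag{4.4}$$

*Step 4: the envelope is attained.* We use the inequality of Daniels (1945). If $U_1,\dots,U_n$ are i.i.d. with $\mathbb P(U_i\le y)\le y$ for all $y\ge0$, then with probability at least $9/10$ we have $\operatorname{Card}\{i:U_i\le y\}\le10ny$ for all $y\ge0$. Apply it with $U_i=C_0m/M$ when $X_i\in\Delta_m$. With probability at least $9/10$, every union $\Delta_1\cup\dots\cup\Delta_m$ then contains at most $\lambda nm/M$ observations.

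On this event, renumber the observations in the order of their cubes. Then $\bar b(X_i)\le a_{B+i}$ for every $i$. Lemma 1 gives $\theta'$ with $|\theta'-\theta_1|\le\delta_{B+1}\le\tau/32$ and $w_{B+i}(X_i-\theta')=1$ for all $i$. Since $b(X_i-\theta')\le\bar b(X_i)$, it follows that $u(X_i-\theta')=b(X_i-\theta')$ for all $i$.

Thus the inequality $L+n\log\Gamma\le L^*$, which holds everywhere, is an equality at $\theta'\in\Theta_1$. The function $n\log\Gamma$ is constant if $q=2$. If $q=1$, it varies by at most $Cn\int u\le C$, by (4.2). On the event in (4.4) we conclude, for large $S$, that $L(\theta')>\sup_{\Theta_0}L$.

Under $s_0$, every M.L.E. therefore satisfies $|\hat\theta|>\tau/32$ with probability at least $7/10$. Since $\tau^2\ge cS/n$, the proof is complete. □

### C) The likelihood ratio statistic

The next example shows that Corollary 1 cannot be deduced from a uniform quadratic expansion of the likelihood.

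**Proposition 2.** *Let $k\ge2$ and $\omega(r_j)\asymp j^{-\alpha}$ with $1/2<\alpha<1$. There are a location model, satisfying* (A1) *and* (A2) *for some $D$, and a constant $c'>0$ such that the M.L.E. is efficient and*
$$\mathbb P_\theta\big[L(\hat\theta)-L(\theta)\ge c'n^{1-\alpha}\big]\to1.$$

*Proof.* Take $\rho=1$, $u=\sup_{j>B}a_jw_j$ and $f$ proportional to $e^{\varphi+u}$, where $B$ is now a large constant. Lemma 2 and the arguments of Step 2 give (A1) and (A2), so Corollary 1 applies.

Let $\theta=0$. By Lemma 2, with probability tending to one, at least $n/2$ observations satisfy $u(X_i)=0$ and none lies in the support of a $w_j$ with $j>n$. Apply Lemma 1 at $\theta=0$ with the levels $n+2,\dots,2n+1$. The displacement is at most $\delta_{n+2}$, and $u$ becomes at least $a_{2n+1}$ at every observation.

The functions $\varphi$ and $\max_{B<j\le n}a_jw_j$ have Lipschitz constants at most $C/\delta_{n+1}$. The log-likelihood therefore increases by at least
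$$na_{2n+1}/2-Cn\delta_{n+2}/\delta_{n+1}.$$
The first term has order $n^{1-\alpha}$ and the second tends to 0. □

### D) An analytic location family

On $\mathbb R^k$ the fine levels can be sent to infinity, which makes the density smooth. Let $g$ be either the standard normal density or the density proportional to $\exp(-\sqrt{1+\|x\|^2})$.

**Theorem 2.** *Let $k\ge2$, $\eta>0$ and $0<\varepsilon_n\to0$. There is a real analytic function $U$ on $\mathbb R^k$ such that $f=ge^U$ is a density,*
$$\sup|U|\le\eta,\qquad\int\|\nabla^mU\|^{k/m}f\le\eta\quad(1\le m<k),$$
*and the following holds. Let $\Theta\subset\mathbb R^k$ be closed, let $\theta$ be an interior point, and let $X_1,X_2,\dots$ be i.i.d. with density $f(\cdot-\theta)$. Almost surely, every sequence $\hat\theta_n$ of M.L.E. over $\Theta$ converges to $\theta$ and satisfies*
$$|\hat\theta_n-\theta|>\varepsilon_n\quad\text{for all large }n.$$

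With the second choice of $g$ and a bounded $\Theta$, the likelihood ratios are bounded. Finite Fisher information gives the upper bound in assumption 2) of the Introduction. The lower bound follows by comparing the means of two translates with the Cauchy–Schwarz inequality. Conditions (Aa) and (Ac) of Birgé and Massart (1993) therefore hold, the latter with exponent 1.

*Proof.* We may take $\theta=0$ and $\eta\le1$, and it suffices to obtain the bounds on $U$ with $C\eta$ in place of $\eta$. Consistency will follow from Wald (1949), since $f$ is continuous and bounded, vanishes at infinity and satisfies $\int f|\log f|<\infty$.

*Step 1: smooth bumps.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $]-\infty,1]$ and to 1 on $[2,+\infty[$. For $T\ge1$, the function $\beta(x)=\psi(T^{-1}\log(1/\|x\|))$ equals 1 near 0 and vanishes for $\|x\|\ge e^{-T}$. Its derivatives are supported in $\{e^{-2T}\le\|x\|\le e^{-T}\}$, where $\|\nabla^m\beta\|\le CT^{-1}\|x\|^{-m}$ for $1\le m<k$. Hence
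$$\int\|\nabla^m\beta\|^{k/m}\le CT^{1-k/m}\to0\quad\text{as }T\to\infty.\tag{4.5}$$

We now define new sequences $\delta_j$ and $\beta_j$, starting from $\delta_1=1/4$. For positions $t_j\ge0$ to be chosen later, let
$$\Lambda_j=t_je_1+\big(\delta_j\mathbb Z^k\cap[0,1]^k\big),\qquad w_j=\sum_{z\in\Lambda_j}\beta_j(\cdot-z),\qquad u_j=1-\prod_{i\le j}(1-w_i).$$
Using Lebesgue measure, put
$$\|v\|_*=\|v\|_1+\|\nabla v\|_2+\sum_{m=1}^{k-1}\|\nabla^mv\|_{k/m}.$$

We have $u_j-u_{j-1}=(1-u_{j-1})w_j$, and the derivatives of $u_{j-1}$ have bounds which do not depend on the positions. By Leibniz's rule, Hölder's inequality and (4.5), we can choose $\beta_j$ of the above form, vanishing for $|x|\ge\delta_j/4$, such that
$$\|u_j-u_{j-1}\|_*\le2^{-j}\quad\text{whatever the positions.}\tag{4.6}$$
We then choose $\delta_{j+1}\le\delta_j/4$, the inverse of an integer, such that $\beta_j=1$ for $|x|\le\delta_{j+1}$. Let $H_j$ bound the Lipschitz constant of $u_j$ for all positions.

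If $t_j\to\infty$, then $u=\lim u_j$ is smooth, $0\le u\le1$ and $\|u\|_*\le1$. Our density will be
$$f=\Gamma^{-1}g\,e^{\eta\tilde u},$$
where $\tilde u-u$ and its derivatives up to order $k$ are bounded by 1. Any such $f$ satisfies $\Gamma\le e^2$, $f\le e^4g$ and the required bounds on $U$. Moreover $\|\nabla\log g\|\le C(1+|x|)$, so (2.3) gives a constant $C_1$, independent of the positions and of $\tilde u$, with
$$K\big(f,f(\cdot-\theta)\big)\le C_1|\theta|^2\quad\text{for }|\theta|\le2.\tag{4.7}$$

*Step 2: the positions.* Let $A_t=[t,+\infty[\,\times[0,1]^{k-1}$ and $G(t)=\int_{A_t}g$. Since $G'<0$, the quantity
$$\max_{0\le y\le1}\big\{e^{-2}\eta\,[G(t-y)-G(t)]-C_1y^2\big\}\tag{4.8}$$
is positive and continuous in $t$. Its maximizers tend to 0 as $t\to\infty$. Let $\gamma(t)\le1$ be a positive, continuous, non-increasing minorant of (4.8) on $[0,+\infty[$.

Put $j_0=0$, $n_0=1$ and
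$$j_{m+1}=j_m+n_m,\qquad n_{m+1}=\max\big(n_m+1,\lceil H_{j_{m+1}}^2\rceil\big).$$
*Block $m$* consists of the $n_m$ levels $j_m<j\le j_{m+1}$. All of them receive the same position $t_j=T_m$.

The sequence $\xi_m=2^{-m}+\sup_{n\ge n_m}(\varepsilon_n+n^{-1/4})$ decreases to 0. We choose $T_m$ non-decreasing and tending to infinity, with steps at most $1/2$, such that
$$\xi_m+T_{m+1}-T_m=o\big(\gamma(T_m+4)\big).\tag{4.9}$$
To do so, wait at each integer $p\ge0$ until $\xi_m\le\gamma(p+5)/(p+2)$, and then move to $p+1$ by steps not exceeding this bound.

Only the blocks with $T_m\ge t-4$ meet $\{x_1\ge t-2\}$. If $m$ is the first of them, (4.6) and (4.9) give
$$\int_{\{x_1\ge t-2\}}u\le2^{-m}=o(\gamma(t))\quad\text{as }t\to\infty.\tag{4.10}$$

By Whitney (1934, Lemma 6), a smooth function on $\mathbb R^k$ can be approximated by a real analytic one, together with its derivatives up to order $k$, within any positive continuous function. We choose an analytic $\tilde u$ which approximates $u$ in this sense within $\gamma(|x|+2)/(1+|x|)$. This defines $f$.

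*Step 3: two bounds for the likelihood.* Let $n_m\le n<n_{m+1}$. Put $J=j_m$, $t=T_m$ and $d=\delta_{J+1}\le\min(2^{-m},1/4)$. Let $A^+$ be the $d$-neighbourhood of $A_t$, and let $A^-$ be the set of points whose ball of radius $2d$ lies in $A_{T_{m+1}}$. Define
$$\ell^\pm=\log f+\eta\big[\max(u_J,\mathbb 1_{A^\pm})-u\big].$$
Outside $A^+$ we have $u=u_J$. Hence $\log f\le\ell^+$ everywhere.

Let $y$ be a maximizer in (4.8) and $\theta_1=-ye_1$. Consider the observations for which the ball of radius $d$ around $X_i-\theta_1$ lies in $A_{T_{m+1}}$. Since the steps are at most $1/2$, each such ball lies in a cube $T_{m'}e_1+[0,1]^k$ with $m'\ge m+1$. Block $m'$ has more than $n$ levels, so these observations can be given distinct levels in the corresponding blocks.

Lemma 1 yields $\theta'$ with $|\theta'-\theta_1|\le d$ such that $u(X_i-\theta')=1$ for all these observations. They include every $X_i$ with $X_i-\theta'\in A^-$. Since $u\ge u_J$, we get
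$$\log f(X_i-\theta')\ge\ell^-(X_i-\theta')\quad\text{for all }i\le n.\tag{4.11}$$

*Step 4: comparison.* Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. We can write
$$\ell^\pm=\log(g/\Gamma)+\eta(\tilde u-u)+\eta\max(u_J,\mathbb 1_{A^\pm}),$$
where $u_J$ is $\sqrt n$-Lipschitz. The one-dimensional marginals of $f$ are bounded. A grid of mesh $1/n$ therefore covers the functions $\ell^\pm(\cdot-\theta)$, $|\theta|\le2$, by $O(n^k)$ brackets of $\mathbb L^1(P)$-width $O(n^{-1/2})$.

The endpoints of these brackets are dominated by $C(1+|x|^2)$, which has all moments. For each $p\ge2$, the Marcinkiewicz–Zygmund inequality shows that $|P_n-P|$ exceeds $n^{-1/4}$ at a given endpoint with probability $O(n^{-p/4})$. By the Borel–Cantelli lemma, almost surely,
$$\sup_{|\theta|\le2}\big|(P_n-P)\ell^\pm(\cdot-\theta)\big|=O(n^{-1/4}).$$

To compute the expectations, note that
$$\big|\max(u_J,\mathbb 1_{A^\pm})-u-\mathbb 1_{A_t}\big|\le(u-u_J)+u\,\mathbb 1_{A^\pm}+\big|\mathbb 1_{A^\pm}-\mathbb 1_{A_t}\big|.$$
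Translate by $\theta$ and integrate against $f$. The three terms contribute $O(2^{-m})$, $o(\gamma(t))$ and $O(d+T_{m+1}-T_m)$ respectively. By (4.10) and the choice of $\tilde u$, we may also replace $f$ by $g/\Gamma$ on $A_t+\theta$ at a cost $o(\gamma(t))$. In view of (4.9), almost surely and uniformly for $|\theta|\le2$,
$$P_n\ell^\pm(\cdot-\theta)=P\log f-K\big(f,f(\cdot-\theta)\big)+\frac\eta\Gamma\int_{A_t+\theta}g+o(\gamma(t)).$$

Since $\log f\le\ell^+$ and $\varepsilon_n=o(\gamma(t))$, we obtain
$$\sup_{|\theta|\le\varepsilon_n}L(\theta)/n\le P\log f+\frac\eta\Gamma G(t)+o(\gamma(t)).$$
On the other hand, (4.7) and (4.11) give
$$L(\theta')/n\ge P\log f-C_1y^2+\frac\eta\Gamma G(t-y)-o(\gamma(t)).$$
By (4.8), the second bound exceeds the first by at least $\gamma(t)(1-o(1))$. Finally $\theta'\to0$, so $\theta'\in\Theta$ for large $n$. No maximizer can then lie within $\varepsilon_n$ of 0. □

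## 5 Appendix 1

This appendix proves the maximal inequalities behind Proposition 1. Stopping a chain separately for each observation goes back to Bass (1985) and Ossiander (1987). Splitting a process into a chained part and an $\ell^1$ part is a theme of Talagrand (2014). Here an observation is stopped according to its rank: a fixed number of observations is removed at each scale.

**Proposition 3.** *Let $k\ge2$ and let $X_1,\dots,X_n$ be i.i.d. with law $P$. Let $g_v$, $v\in[0,1]^k$, be measurable functions with $g_0=0$ and*
$$nP(g_v-g_{v'})^2\le H^2|v-v'|^2,\qquad|g_v-g_{v'}|\le\varpi(|v-v'|),$$
*where $\varpi$ is non-decreasing and $\varpi(0+)=0$. Put $\Sigma_q=\varpi^q(1)+\sum_{j<n}\varpi^q(r_j)$. Then, with $C$ depending only on $k$,*
$$\Big\|\sup_v\Big(\sum_ig_v^2(X_i)\Big)^{1/2}\Big\|_{8k}\le C\big(H+\Sigma_2^{1/2}\big),\tag{5.1}$$
$$\mathbb E\sup_v\Big|\sum_i\big(g_v(X_i)-Pg_v\big)\Big|\le C(H+\Sigma_1).\tag{5.2}$$

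We need an elementary fact about trimmed sums.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be non-negative and i.i.d. Let $Y^*$ be their sum after removal of the $p-1$ largest terms, with $Y^*=0$ if $n<p$. Then $\mathbb E(Y^*)^p\le(n\mathbb EY_1)^p$.*

*Proof.* Sum $Y_{i_1}\cdots Y_{i_p}$ over distinct indices, first over $i_p$, then over $i_{p-1}$, and so on. Each summation omits at most $p-1$ terms, so the total is at least $(Y^*)^p$. By independence its expectation is at most $(n\mathbb EY_1)^p$. □

*Proof of Proposition 3.* Define $l_0=0$ and
$$l_{j+1}=l_j+\lceil2^{l_j/2}\rceil\ \text{ if }k=2,\qquad l_{j+1}=l_j+1+\lfloor l_j/k\rfloor\ \text{ if }k\ge3.$$
Then $l_1=1$, $l_j\ge j$ and $l_{j+1}\le C2^{l_j/2}$.

For $k=2$ we have $l_{j+1}\ge2l_j$, hence $l_{j+2}\ge2^{l_j}$. For $k\ge3$ we have $l_{j+k}\ge(1+1/k)^kl_j\ge2l_j$. In both cases induction gives $2^{-l_{kj+1}}\le r_j$, and therefore
$$\sum_{j<n}\varpi^q(2^{-l_j})\le k\Sigma_q.\tag{5.3}$$

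*Envelopes.* By continuity we may restrict $v$ to $[0,1[^k$. Let $\pi_mv=2^{-m}\lfloor2^mv\rfloor$ and $v_j=\pi_{l_j}v$. For a dyadic cube $Q$ of side $2^{-l_j}$, put
$$E_Q=\max_{v\in Q}|g_{v_{j+1}}-g_{v_j}|.$$
Split each increment into dyadic steps. For $v\in Q$, the pair $(\pi_{m-1}v,\pi_mv)$ takes $2^{k(m-l_j)}$ values. Bounding each maximum by the root of a sum of squares gives
$$(nPE_Q^2)^{1/2}\le H\sum_{m=l_j+1}^{l_{j+1}}2^{k(m-l_j)/2}\,2^{-m}\le CH2^{-l_j/2}.$$
The last inequality follows, in both cases, from the definition of $l_{j+1}$.

Let $I_Q$ be the set of indices of the $4k-1$ largest values $E_Q(X_i)$. Ties are broken by index, and all indices are taken if $n<4k$. Set
$$M_j=\max_Q\Big(\sum_{i\notin I_Q}E_Q^2(X_i)\Big)^{1/2},$$
where $Q$ runs over the $2^{kl_j}$ cubes of side $2^{-l_j}$. Lemma 3 with $p=4k$ yields
$$\|M_j\|_{8k}\le2^{l_j/8}\,CH2^{-l_j/2}=CH2^{-3l_j/8}.\tag{5.4}$$

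*Decomposition.* Let $I_j(v)=I_Q$, where $Q$ is the cube of side $2^{-l_j}$ containing $v$. Define a vector $d_j(v)\in\mathbb R^n$ by
$$d_j(v)_i=(g_{v_{j+1}}-g_{v_j})(X_i)\,\mathbb 1\{i\notin I_0(v)\cup\dots\cup I_j(v)\}.$$
It depends on $v$ only through $v_{j+1}$, and $\|d_j(v)\|\le M_j$. Write
$$g_v(X_i)=\sum_{j\ge0}d_j(v)_i+e(v)_i.$$

If $i$ belongs to no $I_j(v)$, then $e(v)_i=0$. Otherwise $e(v)_i=(g_v-g_{v_j})(X_i)$, where $j$ is the first index with $i\in I_j(v)$, and so $|e(v)_i|\le\varpi(2^{-l_j})$. Each $j$ occurs for fewer than $4k$ indices $i$, and at most $n$ values of $j$ occur. By monotonicity and (5.3),
$$\sum_i|e(v)_i|^q\le4k^2\Sigma_q\quad\text{for every }v.\tag{5.5}$$

The triangle inequality, (5.4) and (5.5) with $q=2$ prove (5.1).

For (5.2), symmetrize with independent random signs. By (5.5), the part $e(v)$ contributes at most $C\Sigma_1$. Given the observations, $d_j(v)$ takes at most $2^{kl_{j+1}}$ values. The subgaussian maximal inequality thus bounds its contribution by $C\sqrt{l_{j+1}}\,M_j$. By (5.4), the expectation of the sum over $j$ is at most $CH\sum_j2^{l_j/4-3l_j/8}\le CH$. □

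## 6 Appendix 2

We recall two inequalities for a function $Z$ of independent variables $X_1,\dots,X_n$. Let $Z^{(i)}$ be obtained by replacing $X_i$ with an independent copy $X_i'$, and put
$$V^+=\sum_i\mathbb E\big[(Z-Z^{(i)})_+^2\mid X_1,\dots,X_n\big].$$
The Efron–Stein inequality and Theorem 2 of Boucheron et al. (2005) give
$$\operatorname{Var}Z\le\mathbb EV^+,\qquad\|(Z-\mathbb EZ)_+\|_p\le\sqrt{3p}\,\big\|\sqrt{V^+}\big\|_p\quad(p\ge2).\tag{6.1}$$

*Proof of Proposition 1.* Put $g_v=\log(s_{t+\sigma v}/s_t)$. By (2.2) and (A2), Proposition 3 applies under every value of the parameter, with $H=C\sigma\sqrt n$ and $\varpi(r)=D\omega(\sigma r)$.

(i) If $v$ realizes the maximum in $Z_t$, then $Z_t-Z_t^{(i)}\le g_v(X_i)-g_v(X_i')$. Hence
$$V^+\le2\sup_v\sum_ig_v^2(X_i)+2H^2.$$
The result follows from (5.1) and (6.1).

(ii) Since $\int g_vs_t\le0$, the Cauchy–Schwarz inequality, (A1) and (2.2) give
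$$\int g_vs_0\le\int g_v(\sqrt{s_0}+\sqrt{s_t})(\sqrt{s_0}-\sqrt{s_t})\le C\sigma|t|.$$
Multiply by $n$ and add (5.2).

(iii) We use a Hellinger form of the Cramér–Rao inequality (cf. Pitman 1979). Suppose that $Z$ has variance at most $v$ under two laws at Hellinger distance $h\le1/2$, and that its two means differ by $\delta$. Centre $Z$ at the midpoint of the means. The Cauchy–Schwarz inequality then gives $\delta^2\le4h^2(2v+\delta^2/2)$, whence $|\delta|\le2\sqrt v$.

In a location model $Z_t(X_1,\dots,X_n)=Z_0(X_1-t,\dots,X_n-t)$, so
$$\mathbb E_0Z_t=\mathbb E_{-t}Z_0.$$
Join 0 to $-t$ by $\lceil2D\sqrt n|t|\rceil$ equal steps. By (A1), the laws of the $n$-sample at consecutive points are at Hellinger distance at most $1/2$. By (i), each step changes the expectation of $Z_0$ by at most $C\sqrt V$. □

*Proof of the upper bounds in Theorem 1.* After relabelling, the true parameter is 0. Take $\sigma=1/\lceil\sqrt n\rceil$ and let $t$ run over the grid of mesh $\sigma$ in $\mathbb T$. Put $N_t=n|t|^2/D^2$ and $\bar V=2+S_2(n)\ge V$. Since $n\sigma^2\ge1/4$,
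$$\sum_te^{-N_t/2}+\sum_t(1+N_t/4)^{-4k}\le C.\tag{6.2}$$

*Control on the grid.* By (A1),
$$\mathbb E\exp\big[(L(t)-L(0))/2\big]=\big(1-h^2(s_0,s_t)\big)^n\le e^{-N_t}.$$
Let $W_1=\max_t[L(t)-L(0)+N_t]$. By (6.2), $\mathbb Ee^{W_1/2}\le C$, and hence $\mathbb EW_1\le C$.

*Control of the gains.* Let $W_2=\max_t[Z_t-\mathbb EZ_t-N_t/4]$. We use $(y-z)_+\le y_+^{8k}z^{1-8k}$ with $z=\bar V+N_t/4$. Proposition 1 (i) and (6.2) give
$$\mathbb EW_2\le\bar V+C\sum_t\bar V^{4k}(\bar V+N_t/4)^{1-8k}\le\bar V+C\bar V\sum_t(1+N_t/4)^{-4k}\le C\bar V.$$
Also $W_3=|Z_0-\mathbb EZ_0|$ has expectation at most $C\sqrt{\bar V}$. Finally, for every $t$,
$$\mathbb EZ_t-\mathbb EZ_0\le N_t/4+C(1+S_q(n)).\tag{6.3}$$
For $q=1$ this follows from Proposition 1 (ii) and $Z_0\ge0$. For $q=2$ and a location model it follows from Proposition 1 (iii).

*Conclusion.* Let $\hat t$ be a grid point with $\hat\theta\in\hat t+[0,\sigma]^k$. Since $\hat\theta$ maximizes $L$, we have $L(\hat t)+Z_{\hat t}\ge L(0)+Z_0$. Together with (6.3), this gives
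$$N_{\hat t}/2\le W_1+W_2+W_3+C(1+S_q(n)).$$
Taking expectations and using $S_2(n)\le S_q(n)$, we obtain $\mathbb EN_{\hat t}\le C(1+S_q(n))$. Since $|\hat\theta|\le|\hat t|+n^{-1/2}$, the theorem follows. □

## References

Bahadur, R.R.: Examples of inconsistency of maximum likelihood estimates. Sankhyā **20**, 207–210 (1958)

Baraud, Y., Birgé, L.: Rho-estimators revisited: general theory and applications. Ann. Stat. **46**, 3767–3804 (2018)

Bass, R.F.: Law of the iterated logarithm for set-indexed partial sum processes with finite variance. Z. Wahrscheinlichkeitstheor. Verw. Geb. **70**, 591–608 (1985)

Birgé, L.: Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrscheinlichkeitstheor. Verw. Geb. **65**, 181–237 (1983)

Birgé, L., Massart, P.: Rates of convergence for minimum contrast estimators. Probab. Theory Relat. Fields **97**, 113–150 (1993)

Birgé, L., Massart, P.: Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli **4**, 329–375 (1998)

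Boucheron, S., Bousquet, O., Lugosi, G., Massart, P.: Moment inequalities for functions of independent random variables. Ann. Probab. **33**, 514–560 (2005)

Daniels, H.E.: The statistical theory of the strength of bundles of threads. I. Proc. R. Soc. Lond., Ser. A **183**, 405–435 (1945)

Ibragimov, I.A., Has'minskii, R.Z.: Statistical estimation: asymptotic theory. New York: Springer 1981

Kaji, T.: The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860 (2026)

Kur, G., Gao, F., Guntuboyina, A., Sen, B.: Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Stat. **52**, 2791–2815 (2024)

Le Cam, L.: On the assumptions used to prove asymptotic normality of maximum likelihood estimates. Ann. Math. Stat. **41**, 802–828 (1970)

Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann. Stat. **1**, 38–53 (1973)

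Le Cam, L.: Maximum likelihood: an introduction. Int. Stat. Rev. **58**, 153–171 (1990)

Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. **15**, 897–919 (1987)

Pitman, E.J.G.: Some basic theory for statistical inference. London: Chapman and Hall 1979

Prasadan, A., Neykov, M.: Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911 (2024)

Talagrand, M.: Upper and lower bounds for stochastic processes. Berlin Heidelberg: Springer 2014

Van de Geer, S.: Hellinger-consistency of certain nonparametric maximum likelihood estimators. Ann. Stat. **21**, 14–44 (1993)

Van der Vaart, A.W.: Asymptotic statistics. Cambridge: Cambridge University Press 1998

Wald, A.: Note on the consistency of the maximum likelihood estimate. Ann. Math. Stat. **20**, 595–601 (1949)

Wang, X.: Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456 (2026)

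Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Am. Math. Soc. **36**, 63–89 (1934)

Wong, W.H., Shen, X.: Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Stat. **23**, 339–362 (1995)
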